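# Constraint Schedules in Model Predictive Control: Drift Determines Worst-Case Suboptimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Model Predictive Control (MPC) in which a control invariant state constraint is imposed at only some prediction steps, chosen by a state-independent schedule. Performance is governed by the *drift* $\nu$ of the schedule, the mean speed at which the constrained instants move in absolute time. Assume cost controllability, a relaxed dynamic programming inequality with index $\alpha$, and a bound $L$ on the sensitivity to constraint timing. For every periodic schedule with $L\nu<\alpha$, started at a suitable phase, the worst-case ratio of closed-loop to predicted cost is then exactly $1/(\alpha-L\nu)$. Every fixed pattern that skips a step has $\nu=1$. We construct sliding schedules whose drift is asymptotically least possible for their number of constraints.

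We verify the assumptions for nonlinear plants Euler-sampled with period $h$, given uniform cost controllability, a stabilizable linearization and a Lipschitz barrier with an inward pointing condition. For these plants, $O(\delta^{-1}\log(1/h))$ constraints give safety, stability and a cost within the factor $1/(1-\delta)$ of the optimum. Planar examples show that fixed patterns can need $\Omega(1/h)$ constraints to avoid deadlock, and that $\Omega(\log(1/h))$ constraints are needed for near-optimality uniformly over safe sets. All results concern globally optimal plans and constraints that are omitted rather than tightened.

## I. Introduction

A predictive controller for a safety-critical system uses its state constraints for two purposes. They keep the plant safe, and they let the controller prepare for obstacles. If the safe set is control invariant, one constraint on the next state achieves the first purpose. Every further constraint serves performance. This raises the question of how many constraints are needed, and where in the prediction they should be placed.

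### A. Related work

Do Nascimento, Wang, Papachristodoulou and Margellos [1] impose the constraint on an initial block of steps, the constraint horizon. Building on Grüne and Rantzer [2], they bound the closed-loop cost in terms of the length of this block. A sequel treats several constraint horizons [3]. With cost controllability constant $\beta$, the bound in [1] requires on the order of $\beta\log\beta$ constraints. At sampling period $h$ one typically has $\beta\asymp1/h$. The requirement is therefore severe in the fast loops where MPC is combined with Control Barrier Functions (CBFs) [4].

Sparse grids are well studied for other parts of the MPC problem. In move blocking, invariance at the first step secures recursive feasibility [5], and shifting the blocking pattern keeps the previous plan admissible [6]; see [7] for a review. Both ideas are used here. Shifting alone does not suffice for state constraints, because every omitted instant must become constrained before it is reached. Shin and Zavala [8] justify exponentially coarsened grids for linear programs through decay of sensitivity. Constraint removal [9] discards constraints certified to be redundant, whereas the constraints omitted here may be active.

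Our converse follows Grüne [10] in constructing a system that attains a given estimate. The scheduling problem resembles the rectilinear Steiner arborescence problem [11]. The trajectory correction in Section IV adapts the method of neighbouring feasible trajectories, under a variant of the condition of Frankowska and Mazzola [12].

### B. Main contributions

We replace the constraint horizon by a *constraint schedule*, a time-varying set of constrained steps.

First, under Assumption 1 below, we show that the worst-case suboptimality of a schedule is determined by its drift (Theorems 1 and 2). We also find the least drift achievable with $m$ constraints, including its asymptotic constant (Theorem 3).

Second, we verify Assumption 1 for sampled nonlinear plants with possibly nonconvex and nonsmooth safe sets, under the controllability and barrier conditions of Assumption 2. The number of constraints falls from order $h^{-1}\log(1/h)$ in [1] to order $\log(1/h)$ (Theorem 4).

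Third, we prove two lower bounds for planar single integrators (Theorem 5). In one example, every fixed pattern deadlocks if it omits even one of the first $1/(2h)$ steps. This covers short constraint horizons, uniform grids and exponential grids. In a family of examples, the order $\log(1/h)$ cannot be improved.

Section II formulates the problem, Section III develops the drift theory, Section IV treats safety-critical control, and Section V concludes.

## II. Constraint schedules in MPC - Problem formulation

Consider the system $x^+=f(x,u)$ with arbitrary state and input sets $\mathcal D$ and $\mathcal U$. Let $\mathcal X\subseteq\mathcal D$ be a control invariant safe set, $l\ge0$ a stage cost and $F\ge0$ a terminal cost. Write $l^*(x)=\inf_ul(x,u)$. Let $V_\infty(x)$ be the infimal cost of an infinite trajectory from $x$ that stays in $\mathcal X$.

Fix a window length $M\ge1$. A *pattern* is a set $S\subseteq\{0,\dots,M\}$ containing $0$ and $M$. Its *gaps* are the differences of consecutive elements. For $x\in\mathcal X$ define

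$$
\begin{aligned}
V_S(x)=\min_{u_i\in\mathcal U}\quad&\sum_{i=0}^{M-1}l(z_i,u_i)+F(z_M)\\
\text{subject to}\quad&z_0=x,\quad z_{i+1}=f(z_i,u_i),\quad z_i\in\mathcal X\ \text{ for } i\in S.
\end{aligned}\tag{1}
$$

We assume that the minima are attained. We call $F$ an *unconstrained tail* if it is the optimal cost of $\tilde N$ further steps without state constraints, where $1\le\tilde N<\infty$. In that case $V_S\le V_\infty$, and the complete pattern $\{0,\dots,M\}$ gives the scheme of [1].

A *schedule* is a sequence of patterns $(S_k)_{k\ge0}$, each containing $1$, chosen independently of the state. It *uses $m$ constraints* if $|S_k|\le m+1$ for all $k$. At time $k$ the controller solves (1) with $S=S_k$ and applies the first input $u(k)$ of any minimizer. The closed-loop cost is
$$J(x(0))=\sum_{k\ge0}l(x(k),u(k)).$$

Define the shift, the widening and a one-sided distance by
$$
\begin{gathered}
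\sigma S=\{i-1:i\in S,\ i\ge1\}\cup\{M\},\\
S^+=\{0\le i\le M:\operatorname{dist}(i,S)\le1\},\qquad d(B,A)=\max_{i\in B}\operatorname{dist}(i,A).
\end{gathered}
$$
One step later, $\sigma S$ constrains the same absolute instants as $S$ did, together with the new end of the window.

**Definition 1.** Let $\eta_k=d(S_k,\sigma S_{k-1})$ and $E_k=\eta_1+\dots+\eta_k$, with $E_0=0$. The upper and lower *drift* of the schedule are
$$\bar\nu=\sup_{k\ge1}E_k/k,\qquad\underline\nu=\liminf_{k\to\infty}E_k/k.$$

A fixed incomplete pattern has $\eta_k=1$ for all $k$, since its constraints travel forward with the present time. A periodic schedule with mean drift $\nu$ has $\bar\nu=\underline\nu=\nu$ if it is started at a phase that maximizes $E_k-\nu k$.

**Remark 1.** Since $1\in S_k$ and $\mathcal X$ is control invariant, every schedule is recursively feasible and keeps $x(k)$ in $\mathcal X$.

**Remark 2.** Problem (1) omits constraints but never alters them. If $\mathcal X$ may be shrunk by a margin, a coarse grid can enforce safety between its points [13], and our lower bounds do not apply. A margin discards safe trajectories and makes safety depend on its size. Problem (1) does neither.

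## III. Main results

### A. Optimality estimation

**Assumption 1.** There are $\alpha\in(0,1]$, $\beta\ge1$, $\rho\ge0$, $L\ge\beta\rho$ and $H\ge1$ such that, for every $x\in\mathcal X$ and every pattern $S$ with gaps at most $H$:

- (a) $V_S(x)\le\beta\,l^*(x)$;
- (b) if $1\in S$, every optimal first input $u$ satisfies $V_{\sigma S}(f(x,u))\le V_S(x)-\alpha\,l(x,u)$;
- (c) $V_{S^+}(x)\le e^\rho\,V_S(x)$.

Condition (c) bounds the price of also constraining the neighbours of each constrained step. It is verified in Section IV. Conditions (a) and (b) follow from cost controllability when unsafe states are expensive.

**Lemma 1.** *Let $F$ be an unconstrained tail, $\beta\ge1$ and $c>0$. Suppose that $V_\infty\le\beta\min\{l^*,c\}$ on $\mathcal X$ and $l^*\ge c$ outside $\mathcal X$. Then (a) and (b) hold for all patterns with $\alpha=1-\beta^2e^{-M/\beta}$. Moreover, optimal plans satisfy $F(z_M)\le\beta c\,e^{-M/\beta}$.*

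**Theorem 1.** *Let Assumption 1 hold. Consider a schedule with gaps at most $H$ and $L\bar\nu<\alpha$. For every $x(0)\in\mathcal X$,*
$$V_{S_k}(x(k))\le e^{-(\alpha-L\bar\nu)k/\beta}\,V_{S_0}(x(0)),\qquad J(x(0))\le\frac{V_{S_0}(x(0))}{\alpha-L\bar\nu}.$$

Let $\mathcal C(\alpha,L)$ be the class of all problems with window $M$ that satisfy Assumption 1 with $H=M$, the given $\alpha$ and $L$, and some $\beta$ and $\rho$. The *worst-case ratio* $R$ of a schedule is the supremum of $J/V_{S_0}$ over this class and over initial states with $V_{S_0}>0$.

**Theorem 2.** *Let $\alpha\in(0,1]$ and $L>0$. Every schedule satisfies $R\ge1/(\alpha-L\underline\nu)$ if $L\underline\nu<\alpha$, and $R=\infty$ otherwise. If $L\underline\nu>\alpha$, the closed-loop stage cost tends to infinity for some problem in $\mathcal C(\alpha,L)$ and some initial state.*

Thus $R=1/(\alpha-L\nu)$ whenever $\bar\nu=\underline\nu=\nu<\alpha/L$. It remains to minimize the drift.

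**Theorem 3.**

- *(i) For all integers $q,D\ge1$ there is a periodic schedule, called the sliding schedule, with $\bar\nu\le1/q$ and gaps at most $2^{D+1}$. Its number of constraints is at most*
$$(D+1)\big(\lceil q/2\rceil+1\big)+\lceil M/2^D\rceil.\tag{2}$$
- *(ii) If a schedule uses $m$ constraints and $(m+1)2^D\le M$ for an integer $D\ge1$, then*
$$\underline\nu\ge\frac{D-1}{2m+D}.$$

We discuss two consequences before the proofs. Put $G=\log_2(M/m)$. As $G\to\infty$ and $m/G\to\infty$, the least drift achievable with $m$ constraints is
$$(1+o(1))\,\frac{\log_2(M/m)}{2m}.$$
The lower bound is (ii). For the upper bound, take $D=\lceil G+\log_2G\rceil$ in (i), with the largest $q$ that (2) allows.

Next, fix $\alpha$ and $L$ and let $M\to\infty$. The least number $m^*$ of constraints for which some schedule has $R<\infty$ satisfies
$$\Big(\frac L{2\alpha}-\frac12-o(1)\Big)\log_2M\ \le\ m^*\ \le\ \Big(\frac L{2\alpha}+2+o(1)\Big)\log_2M.\tag{3}$$
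The lower bound follows from Theorem 2 and (ii). For the upper bound, take $D=\lceil\log_2M\rceil$ and the least even $q>L/\alpha$. By contrast, if $L\ge\alpha$, the only fixed pattern with $R<\infty$ is the complete one.

**Remark 3.** Extra constraints can be harmful. Start from the sliding schedule behind (3), with $m$ constraints. At each time, add the index farthest from the shift of the previous enlarged pattern. The drift becomes at least $\lfloor M/(2m+2)\rfloor$. For large $M$, Theorem 2 gives a problem on which this one extra constraint turns convergence into divergence.

### B. Proofs of the optimality and stability bounds

**Proof of Lemma 1.** Let $T_i$ be the cost of an optimal plan from step $i$ onwards, so that $T_M=F(z_M)$. If $z_i\in\mathcal X$, every safe trajectory from $z_i$ is an admissible continuation, and so $T_i\le V_\infty(z_i)\le\beta l^*(z_i)$. The case $i=0$ is (a). If $z_i\notin\mathcal X$, then $T_i\le T_0\le\beta c\le\beta l^*(z_i)$.

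In both cases $T_{i+1}\le(1-1/\beta)T_i$. Hence $T_M\le e^{-M/\beta}T_0$, which gives the last claim.

Now drop the first step of the plan and append one step of a nearly optimal safe trajectory from $z_M$. Since $V_\infty(z_M)\le\beta l^*(z_M)\le\beta T_M$, we obtain
$$V_{\sigma S}(z_1)\le T_1+\beta T_M\le T_0-\big(1-\beta^2e^{-M/\beta}\big)\,l(z_0,u_0).\qquad\blacksquare$$

**Proof of Theorem 1.** Write $V_k=V_{S_k}(x(k))$ and $l_k=l(x(k),u(k))$. The pattern $S_{k+1}$ is contained in the $\eta_{k+1}$-fold widening of $\sigma S_k$. Shifting and widening preserve the bound on gaps. By (c) and (b),
$$V_{k+1}\le e^{\rho\eta_{k+1}}(V_k-\alpha l_k).$$

Put $c_k=e^{\rho(\bar\nu k-E_k)}\ge1$ and $Z_k=c_kV_k$. Then
$$e^{-\rho\bar\nu}Z_{k+1}\le Z_k-\alpha c_kl_k,\qquad Z_k\le\beta c_kl_k.$$
It follows that $Z_{k+1}\le e^{-(\alpha-L\bar\nu)/\beta}Z_k$, which proves the first estimate.

Using $e^{-\rho\bar\nu}\ge1-\rho\bar\nu$ and $Z_{k+1}\le Z_k$, we also get
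$$\alpha c_kl_k\le Z_k-Z_{k+1}+\rho\bar\nu Z_k\le Z_k-Z_{k+1}+L\bar\nu\,c_kl_k.$$
Summing over $k$ proves the second estimate. $\blacksquare$

**Proof of Theorem 2.** Take $\varepsilon>0$ so small that $\lambda:=L-(M+1)\varepsilon>M\varepsilon$, and put $a=\alpha+(M+1)\varepsilon$. Let $\tau>0$ be small. Implied constants depend only on $M$, $L$ and $\varepsilon$.

*The system.* A state is a triple $(v,A,\kappa)$ with $v>0$, $M\in A\subseteq\{0,\dots,M\}$ and $\kappa\in\{0,1,\dots\}\cup\{*\}$. The set $A$ lists the future steps that are due to be safe, and the state is safe if $0\in A$. An input is a revised list $B$ with $M\in B\subseteq\{0,\dots,M\}$.

If $\kappa\ne*$ and $B=S_\kappa$, set $\chi=1$ and $\kappa^+=\kappa+1$. Otherwise set $\chi=0$ and $\kappa^+=*$. The next list is $\sigma B$, and
$$v^+=\big(1-\tau[a+\varepsilon\chi-\lambda\,d(B,A)]\big)v,\qquad l=\tau v,\qquad F=v.$$
Any input containing $1$ leads to a safe state, so the safe set is control invariant.

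*The value function.* A plan with inputs $B_i$ and lists $A_i$ costs
$$v\Big[1+\tau\Big(M(1-a)+\lambda\sum_id(B_i,A_i)-\varepsilon\sum_i\chi_i\Big)+O(\tau^2)\Big].\tag{4}$$
For $0\le i<j\le M$ we have
$$\operatorname{dist}(j-i,A_i)\le d(B_i,A_i)+\operatorname{dist}(j-i-1,A_{i+1}).\tag{5}$$
Hence every plan feasible for $S$ has $\sum_id(B_i,A_i)\ge d(S,A)$. The plan with $B_0=S$ and $B_i=A_i$ for $i\ge1$ attains equality. Since $\lambda>M\varepsilon$, every optimal plan does too when $\tau$ is small. Therefore
$$V_S=v\big[1+\tau\big(M(1-a)+\lambda\,d(S,A)-\varepsilon n\big)+O(\tau^2)\big]\quad\text{for some }0\le n\le M.\tag{6}$$

*Membership in the class.* By (6), condition (a) holds with $\beta=1/\tau+O(1)$. Since $d(S^+,A)\le d(S,A)+1$, condition (c) holds with $\rho=\tau(\lambda+M\varepsilon)+O(\tau^2)$. Thus $\beta\rho\le L$ for small $\tau$.

Applying (5) to an optimal plan from its second step gives $d(B_0,A)+d(\sigma S,A_1)\le d(S,A)$. With (6), this yields
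$$V_{\sigma S}(z_1)\le V_S(z_0)-\big(a-M\varepsilon-O(\tau)\big)\tau v,$$
which implies (b).

*The closed loop.* Start at $(1,\{0,\dots,M\},0)$, where $V_{S_0}=1+O(\tau)$. Suppose that $\kappa=k$ at time $k$. The plan above with $B_0=S_k$ has minimal total distance and $\sum_i\chi_i\ge1$. Any other first input gives $\sum_i\chi_i=0$. By (4) the controller applies $S_k$, and by induction it does so at all times.

Choose $C$ such that $E_k\ge(\underline\nu-\varepsilon)k-C$ for all $k$. Then
$$\ln v(k)\ge-\tau\lambda C-\tau\big(\omega+O(\tau)\big)k,\qquad\omega=a+\varepsilon-\lambda(\underline\nu-\varepsilon).$$
As $\varepsilon\to0$, $\omega$ tends to $\alpha-L\underline\nu$ from above. If this limit is negative, then $v(k)\to\infty$ for small $\varepsilon$ and $\tau$. Otherwise $J=\tau\sum_kv(k)$ satisfies $\liminf_{\tau\to0}J\ge1/\omega$. Letting $\varepsilon\to0$ completes the proof. $\blacksquare$

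The next construction exploits the fact that $\eta_k$ is a maximum. Moving all constraints by one step costs no more than moving one of them.

**Proof of Theorem 3(i).** Time $k$ belongs to *epoch* $n=\lfloor k/q\rfloor$. For $0\le j\le D$, a *block of level $j$* is a set $I=\{a,\dots,a+2^j-1\}$ with $a\in2^j\mathbb Z$. For $j<D$, its parent $P$ is the block of level $j+1$ containing it. Put
$$r_j=\lfloor2^{j-1}\rfloor,\qquad c_I=a+r_j,\qquad n_I=\lfloor(a-1)/q\rfloor-r_j.$$
Then
$$n_I-n_P\ge r_{j+1}-r_j\ge\max\{1,|c_I-c_P|\}.$$

Each block has a marker on the absolute time axis:

- At level $D$, the marker exists in the epochs $n\le n_I$ and stays at $c_I$.
- At a lower level, it exists in the epochs $n_P<n\le n_I$. Beginning in its first epoch, it moves from $c_P$ towards $c_I$ by one unit per epoch, and stops on arrival. It arrives by epoch $n_I$.
- At level $0$, it also remains in place in all later epochs.

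Let $S_k$ consist of $0$, $M$ and all $i\in\{0,\dots,M\}$ such that $k+i$ carries a marker in the current epoch. This schedule has period $q2^D$. Since $n_{\{k+1\}}=\lfloor k/q\rfloor$, we have $1\in S_k$.

Markers change only when $q$ divides $k$. Each is then within distance one of a marker of the previous epoch. If that earlier marker lies outside $\{k,\dots,k+M\}$, the new one is outside too or is an endpoint, and both endpoints belong to $k+\sigma S_{k-1}$. Hence $E_k\le\lfloor k/q\rfloor$. Every block of level $D$ contains a marker in every epoch, which bounds the gaps.

It remains to count. For $1\le j<D$, a marker of level $j$ exists in epoch $n$ only if
$$q(n+r_j)<a\le q(n+r_{j+1})+2^j.$$
This range contains at most $\lceil q/2\rceil+1$ multiples of $2^j$. Markers of level $0$ beyond time $k$ satisfy $qn<a\le q(n+1)+1$. Together with the index $M$, they contribute at most $q+2$ constraints. Level $D$ contributes at most $\lceil M/2^D\rceil$. The total is at most (2). $\blacksquare$

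**Proof of Theorem 3(ii).** It suffices to prove $E_M\ge M(D-1)/(2m+D)$, since the same argument applies to each later block of $M$ steps.

For $0\le k\le M$ let $P_k=\{\min(k+i,M):i\in S_k\}$. Map each point of $P_k$ to its nearest point in $P_{k-1}$, breaking ties to the left. This map is nondecreasing and moves points by at most $\eta_k$. For $k\le s\le M$, let $p_s(k)\in P_k$ be the iterated image of $s\in P_s$.

For $s<M$, let $k_s$ be the first $k\ge0$ with $p_s(k)\ne p_{s+1}(k)$. We have $k_s\le s$, because $s+1\in P_s$. The two points stay distinct for $k_s\le k\le s$. By monotonicity and $|P_k|\le m+1$, each $k$ lies in at most $m$ of the intervals $[k_s,s]$. Consequently, at most $m$ indices have $k_s=0$, and
$$\sum_{s:\,k_s\ge1}Q_s\le mE_M,\qquad\text{where } Q_s=\sum_{k=k_s}^s\eta_k.\tag{7}$$

Cut $\{0,\dots,M\}$ between $s$ and $s+1$ whenever $k_s=0$. In a resulting piece $\{a,\dots,b\}$ with $a<b$, choose $s\in\{a,\dots,b-1\}$ with least $k_s$. Then $1\le k_s\le a$ and $p_a(k_s-1)=p_b(k_s-1)$. Therefore
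$$b-a\le\sum_{k=k_s}^a\eta_k+\sum_{k=k_s}^b\eta_k\le2Q_s+\sum_{k=a+1}^b\eta_k.\tag{8}$$

Cut each such piece after its chosen $s$, and repeat for $D$ rounds in all. Round $j\in\{0,\dots,D-1\}$ starts with at most $(m+1)2^j$ pieces. Their values of $b-a$ thus sum to at least $M+1-(m+1)2^j$. No index $s$ is chosen twice. Summing (8) over all pieces and rounds, and using (7), gives
$$(D-1)M\le2mE_M+DE_M.\qquad\blacksquare$$

## IV. Application: Safety Critical Control

### A. Control Barrier Functions

Let $\mathcal D=\mathbb R^n$ and
$$f(x,u)=x+h\phi(x,u),\qquad l=h\ell,\qquad\mathcal X=\{x:b(x)\ge0\}.$$
Throughout this section $F$ is an unconstrained tail, and a plan includes its tail steps. Safety refers to the sampling instants.

For locally Lipschitz $b$, let $\partial b$ be the Clarke gradient. It has compact values and is upper semicontinuous. By Lebourg's mean value theorem, $b(y')-b(y)=\zeta^T(y'-y)$ for some $\zeta\in\partial b(\xi)$ with $\xi$ on the segment from $y$ to $y'$ [14]. A vector $v$ is *inward* at $x$ if $\zeta^Tv>0$ for all $\zeta\in\partial b(x)$.

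**Assumption 2.**

- (a) $\phi$ is $C^1$, $\phi(0,0)=0$, and the linearization there is stabilizable. The set $\mathcal U$ is compact with $0$ in its interior.
- (b) $\ell\ge0$ is locally Lipschitz, vanishes at $(0,0)$, and is bounded away from zero outside each neighbourhood of $(0,0)$.
- (c) $b$ is locally Lipschitz, $b(0)>0$, and $\mathcal X$ is compact. If $b(x)=0$ and $\phi(x,u)$ is not inward, there is $u'\in\mathcal U$ such that $\phi(x,u')$ and $\phi(x,u')-\phi(x,u)$ are both inward.
- (d) There is $\gamma$ such that $V_\infty(x)\le\gamma\min_u\ell(x,u)$ on $\mathcal X$ for all small $h$.

For $b\in C^1$, the inward condition in (c) is the strict barrier condition $\max_u\nabla b(x)^T\phi(x,u)>0$ on $\{b=0\}$.

**Theorem 4.** *Under Assumption 2 there are $h_0,C,\Delta,L>0$ such that the following hold for all $h\le h_0$.*

- *(i) Let $\beta=C/h$ and $M\ge\beta\ln(2\beta^2)$. Then Assumption 1 holds with these $\beta$ and $L$, with $H=\lfloor\Delta/h\rfloor$, and with $\alpha=1-\beta^2e^{-M/\beta}$.*
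- *(ii) For every $\delta\in(0,1)$ there are a window $M$ and a sliding schedule with $O(\delta^{-1}\log(1/h))$ constraints for which $\mathcal X$ is invariant, the origin is asymptotically stable on $\mathcal X$, and*
$$(1-\delta)J(x)\le V_\infty(x)\quad\text{for all }x\in\mathcal X.$$

*The implied constant does not depend on $h$, $\delta$ or $\tilde N$.*

**Proof.** *Step 1: constants.* Choose a gain $\Gamma$ and linear coordinates in which the linearized closed-loop matrix has negative definite symmetric part. Let $K\ge1$ bound $|\phi|$ and the Lipschitz constants of $\phi$, $\ell$ and $b$, for inputs in $\mathcal U$ and states in a ball containing the $2$-neighbourhood of $\mathcal X$.

There are $r\in(0,1]$ and $\mu,\kappa>0$ such that $b(x)>0$ for $|x|\le3r$ and, for small $h$, the following hold.

- **(P1)** If $|z|+|u|\le r$ and $|e|\le r$, then $u+\Gamma e\in\mathcal U$ and
$$|f(z+e,u+\Gamma e)-f(z,u)|\le(1-\kappa h)|e|.$$
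- **(P2)** Let $\bar x\in\mathcal X$ be within distance $r$ of $\{b\le0\}$, and let $u\in\mathcal U$. There is $u'\in\mathcal U$ such that, for all $y,y'$ within distance $r$ of $\bar x$ and all $\zeta\in\partial b(y)$,
$$\zeta^T\phi(y',u')\ge0,\qquad\text{and}\qquad u'=u\ \text{ or }\ \zeta^T\big(\phi(y',u')-\phi(y',u)\big)\ge\mu.$$

Property (P1) follows from $\phi\in C^1$. For (P2), the strict inequalities in Assumption 2(c) persist near each point of the compact set $\{b=0\}\times\mathcal U$, by upper semicontinuity. A finite cover gives uniform $r$ and $\mu$. By (P2) and the mean value theorem, $\mathcal X$ is control invariant once $Kh\le r/2$.

By Assumption 2(d), $V_\infty\le\bar V$ on $\mathcal X$ for a constant $\bar V$. Let $c_0>0$ be a lower bound for $\ell$ on $\{|x|+|u|>r\}$. Lemma 1 applies with $c=hc_0$ and $C=\max\{1,\gamma,\bar V/c_0\}$. It remains to prove Assumption 1(c) with $\rho=O(h)$. Set
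$$\Delta=\min\{r/(12K),\ \mu/(24K^3)\}.$$

*Step 2: segments.* Let $(z_i,u_i)$ be optimal for a pattern $S$ with gaps at most $H$. Lemma 1 gives $F(z_M)<c$, so the tail states that incur cost lie in $\mathcal X$. Call step $i$ *near* if $|z_i|+|u_i|\le r$, and *far* otherwise. There are at most $\bar V/(c_0h)$ far steps.

Split $[0,M]$ at points of $S$ into segments with lengths between $H$ and $3H$. On a segment starting at $t$ we have $z_t\in\mathcal X$ and $|z_i-z_t|\le r/4$. Call the segment *critical* if $z_t$ is within distance $r$ of $\{b\le0\}$.

All steps of a critical segment are far, so it costs at least $c_0Hh\ge c_0\Delta/2$. There are therefore $O(1)$ critical segments. If there are none, the plan is safe throughout and $V_{S^+}=V_S$. Otherwise $V_S\ge c_0\Delta/2$, and it suffices to prove $V_{S^+}\le V_S+O(h)$.

*Step 3: a corrected plan.* We construct $(\tilde z_i,\tilde u_i)$ from the same initial state and write $e_i=\tilde z_i-z_i$. On near steps, use $\tilde u_i=u_i+\Gamma e_i$. On far steps outside critical segments, use $\tilde u_i=u_i$.

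On a critical segment starting at $t$, let $u_i'$ be given by (P2) with $\bar x=z_t$. Apply $u_i'$ until
$$n_t=\big\lceil(4K|e_t|/h+2K^2)/\mu\big\rceil$$
steps with $u_i'\ne u_i$ have occurred, or the segment ends. Call these steps *replacements*. For the rest of the segment apply $u_i$.

As long as $|e_i|\le r/4$, on such a segment we have
$$e_i=e_t+h\sum_{j=t}^{i-1}\big[\phi(\tilde z_j,\tilde u_j)-\phi(\tilde z_j,u_j)\big]+h\sum_{j=t}^{i-1}\big[\phi(\tilde z_j,u_j)-\phi(z_j,u_j)\big].\tag{9}$$
The last two terms have norms at most $2Kn_th$ and $3K\Delta\max_j|e_j|$. Hence
$$\max_j|e_j|\le2|e_t|+4Kn_th=O(|e_t|+h).\tag{10}$$

Each of the $O(1)$ critical segments thus multiplies $|e|+h$ by a bounded factor. The other far steps together multiply $|e|$ by at most $e^{K\bar V/c_0}$, and near steps do not increase it. So $|e_i|=O(h)$ uniformly in $i$. By induction, the condition $|e_i|\le r/4$ never fails for small $h$.

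*Step 4: feasibility for $S^+$.* On a noncritical segment, $\tilde z_i$ is within $r/2$ of $z_t$ and is safe. On a critical segment, $\tilde z_t$ is safe by induction, because $t\in S$. Until $n_t$ replacements have been made, $b(\tilde z_i)$ is nondecreasing by (P2), so these states are safe.

Afterwards, the mean value theorem with (9), (10) and (P2) gives
$$
\begin{aligned}
b(\tilde z_i)-b(z_i)&\ge\mu n_th-K|e_t|-3K^2\Delta\,(2|e_t|+4Kn_th)\\
&\ge\tfrac12\mu n_th-2K|e_t|\ \ge\ K^2h.
\end{aligned}
$$
For $i\in S^+$, the state $z_i$ is within $Kh$ of a safe state, so $b(z_i)\ge-K^2h$. Thus $\tilde z_i\in\mathcal X$.

*Step 5: cost.* There are $O(1)$ replacements, and each changes the cost by $O(h)$. The remaining change is $O(h\sum_i|e_i|)$. Far steps contribute $O(h)$ to $h\sum_i|e_i|$.

On near steps, $\kappa h|e_i|\le|e_i|-|e_{i+1}|$. These decreases sum to at most the total increase of $|e_i|$ on far steps. That increase is $O(h)$, since it is $O(h^2)$ per far step and $O(h)$ per replacement. Hence $V_{S^+}\le V_S+O(h)$, which proves (i).

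*Step 6: the schedule.* Take $M=\lceil\beta\ln(2\beta^2/\delta)\rceil$, $q=\lceil2L/\delta\rceil$, and the largest $D$ with $2^{D+1}\le H$. The sliding schedule has $\alpha-L\bar\nu\ge1-\delta$, and (2) is $O(\delta^{-1}\log(1/h))$.

Theorem 1 and $V_{S_0}\le V_\infty$ give the cost bound. They also give
$$h\,\ell(x(k),u(k))\le\gamma\,e^{-(1-\delta)k/\beta}\,\ell(x(0),0).$$
With Assumption 2(b), this proves asymptotic stability. $\blacksquare$

### B. Planar examples

Consider a vehicle with horizontal position $w$ and altitude $y$. Let $x=(w,y)$ and
$$
\begin{gathered}
\phi(x,u)=u=(u_w,u_y)\in[-1,1]\times[-\theta,2],\\
\ell=\max\{|y|,\min(1,|w|+|u|)\}+\Lambda\,(u_y-\tfrac12)_+.
\end{gathered}
$$
The safe set is $\{-5\le w\le1,\ \psi(w)\le y\le4\}$, with its four outer corners rounded by fixed circular arcs within distance $1/4$ of them. We use two terrains.

- **Ridge:** $\psi(w)=2-|w+3|$, with $\theta=1/20$ and $\Lambda=0$.
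- **Sawtooth of height $p>0$:** $\psi(w)=\min\{2-|w+3|,\ 1+\operatorname{dist}(w+4,2p\mathbb Z)\}$, with $\theta=2$ and $\Lambda=1$.

Both satisfy Assumption 2 with $b$ the signed distance to the boundary. Near the terrain over $[-9/2,-3/2]$, every $\zeta\in\partial b$ has $\zeta_y\ge\max\{|\zeta_w|,1/\sqrt2\}$, because $\psi$ is $1$-Lipschitz. Inputs with $u_y>1$ are inward there, and for the others we take $u'=(u_w,2)$. Near the rest of the boundary $b$ is $C^1$, and $0$ is interior to $\mathcal U$.

For (d), the vehicle can climb, cross and descend to a neighbourhood of the origin at bounded cost. The feedback $u=-x$ then costs $O(|x|)$. None of these bounds depends on $p$. Theorem 4 therefore provides one schedule that serves all sawtooth terrains.

**Theorem 5.** *There is $c_*>0$ such that the following hold for all small $h$ and all $M$ and $\tilde N$.*

- *(i) On the ridge, let $S_k=S$ for all $k$, where $S$ omits some integer in $[2,1/(2h)]$. From every safe state with $w\le-3$ and $y\le3/2$, the closed loop remains in $\{w\le-3\}$ forever.*
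- *(ii) For every schedule with at most $c_*\ln(1/h)$ constraints, there is a sawtooth terrain on which $J(x_0)\ge V_\infty(x_0)+1/25$ at $x_0=(-4,1)$.*

In (i), each plan is timed to pass through the crest at an unconstrained instant, and that instant keeps receding. In (ii), $V_\infty(x_0)$ is bounded uniformly in $p$ and $h$, so the relative loss is also bounded away from zero.

**Proof of (i).** Put $W=(w+3)/h$ and $Y=(y-2)/h$. The terrain constraint reads $Y\ge-|W|$. Let $s$ be the least positive integer outside $S$, and put $\lambda_i=i-s+\frac14$. Note that $\lambda_1\le-\frac34$.

We show that $\mathcal T=\{x\in\mathcal X:W\le0,\ Y\le\lambda_1\}$ is invariant. This set contains the stated initial states, and its points satisfy $W\le Y\le\lambda_1$.

Suppose that an optimal plan from $\mathcal T$ has $Y_1>\lambda_1$. For all $i\ge1$ define
$$W_i'=\min(W_i,\lambda_i),\qquad Y_i'=\min(Y_i,\lambda_i).$$
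The new inputs are admissible. In each coordinate, the first increment lies between $0$ and the old increment, and later increments lie between $1$ and the old increment.

We check the terrain constraint at $i\in S$, $i\ge1$. If $W_i\le\lambda_i$, both $Y_i$ and $\lambda_i$ are at least $-|W_i|$, as required. If $W_i>\lambda_i$, we need $Y_i\ge-|\lambda_i|$. The sequence $W_j-\lambda_j$ is nonincreasing and at most $1$. There are two cases.

- If $i\le s-1$, then $\lambda_i\le-\frac34$ and $\lambda_i<W_i\le\lambda_i+1$. Hence $Y_i\ge-|W_i|\ge-|\lambda_i|$.
- If $i\ge s+1$, the first case applies at $s-1$ and gives $Y_{s-1}\ge-\frac34$. With $j=i-s+1\ge2$, we get $Y_i\ge-\frac34-\theta j\ge\frac34-j=-\lambda_i$.

Next consider a step whose state or input has been altered. If $ih\le5$, then $y_i'\ge1$, because $y_0\ge3/2-h$ and $\theta=1/20$. If $ih>5$, then $w_i\ge w_i'>1$ or $y_i\ge y_i'>6$, and so $i\notin S$. Altered coordinates decrease, but only to $w'\ge-7/2$ or $y'\ge3/2$. The other parts of the boundary are therefore respected.

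At every altered step, the stage cost of each plan has the form $h\max\{|y|,1\}$. It does not increase, and it strictly decreases at $i=1$. This contradicts optimality.

Hence $Y_1\le\lambda_1$. The next state is safe, so $|W_1|\ge\frac34$. Since $W_1\le\lambda_1+1\le\frac14$, we have $W_1<0$, and the next state lies in $\mathcal T$. $\blacksquare$

**Proof of (ii).** *A neglected range.* Let $k_0=\lceil2/h\rceil$. Consider the ranges $(a,80a]$, where $a$ is a power of $80$ in $[h^{-1/4},h^{-1/2}]$. They are disjoint, and for small $h$ there are at least $\ln(1/h)/18$ of them. If $c_*$ is small, one range meets $S_k$ for only $n\le1/(400h)$ of the times $k<k_0$. Call those times *marked*, and take $p=40ah$.

*The vehicle stays low.* The clearance $g=(y-\max\{\psi(w),1\})/h$ starts at $0$ and changes by at most $3$ per step. We claim that at an unmarked time $k<k_0$ with $g\ge a+2$, the controller applies $u_y=-2$.

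Otherwise, replace the planned altitudes by
$$y_i'=\min\{y_i,\ y_0-2h+(i-1)h/2\},\qquad i\ge1.$$
The second argument is at least $1+ah$. It clears the terrain for $i\le a$ by the bound on $g$, and for $i>80a$ because $\psi\le1+p$. The new plan is therefore feasible. Altered steps have altitude at least $1$, no climbing penalty increases, and $y_1'<y_1$. The cost strictly decreases, which is a contradiction.

So $g$ falls by at least $1$ at these times. The quantity $(g-a-5)_+$ can thus increase only at marked times, and by at most $3$. It falls by at least $1$ at unmarked times with $g\ge a+6$. It follows that
$$y(k)\le1.0075+o(1)\quad\text{for }k\le k_0,\qquad\#\{k<k_0:g(k)\ge a+6\}\le4n.\tag{11}$$

*A comparison trajectory.* Let $k_1$ be the smaller of $k_0$ and the first time with $w\ge-3$. The state $x(k_1)$ can be reached safely from $x_0$ at cost at most $1.03$. If $w(k_1)\ge-4$, climb at rate $1/2$ to altitude $\max\{1+p,y(k_1)\}$, cross at unit speed, and descend. Otherwise, follow a straight line for time $1+o(1)$. Hence
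$$V_\infty(x_0)\le1.03+V_\infty(x(k_1)).$$
It suffices to show that the closed loop spends at least $1.07$ before time $k_1$.

*The closed-loop cost.* Before $k_1$ we have $\ell\ge1+(u_y-\frac12)_+$. This settles the case $k_1=k_0$.

If $k_1<k_0$, the vehicle passes $(1+o(1))/(80ah)$ rising flanks. For each flank, consider the $t\ge40a-1$ steps between first reaching its foot and first reaching its top, measured in $w$. These time intervals are disjoint.

If $g>10a$ at the start of such an interval, then $g\ge a+6$ for $2a$ steps. By (11), this happens on at most $1/(200ah)$ flanks. On each of the others the vehicle climbs at least $(30a-2)h$, so over the interval
$$\sum(\ell-u_w)\ge t+(30a-2-t/2)-(40a+1)\ge10a-4.$$

Finally, $\ell\ge u_w$ at every step before $k_1$, and $h\sum_{k<k_1}u_w(k)\ge1$. The cost before $k_1$ is therefore at least
$$1+10\Big(\frac1{80}-\frac1{200}\Big)-o(1)>1.07.\qquad\blacksquare$$

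## V. Conclusion

Under Assumption 1, the worst-case performance of partially constrained MPC is set by how fast the constrained instants move. The number of constraints matters through the drift that it permits. For the sampled plants of Assumption 2, a sliding schedule is near-optimal with logarithmically many constraints, while fixed patterns can require exponentially more.

The analysis is nominal, assumes global minimizers, and does not reduce the number of input variables. Disturbances, local solvers, state-dependent schedules and the combination with move blocking remain open.
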